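# WHICH ROUTE COSTS MAKE EQUILIBRIUM TRAVEL COSTS UNIQUE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traffic equilibria exist for arbitrary continuous path costs, but the standard uniqueness theorems require path costs that are sums of arc costs. We determine how far this requirement can be relaxed. We consider fixed demands and arcs whose attributes are continuous nondecreasing functions of their own flow. Each class of users values a sequence of arcs by an arbitrary rule that is continuous and strictly increasing, ignores a wait of length zero, and grows without bound with the length of any wait.

Equilibrium travel costs are unique on every network if and only if each rule is an increasing function of a sum of arc terms, common to all classes, plus a flow-independent path constant. This is also the condition for an equivalent convex program to exist on every network. For every other family of rules, there are networks with two routes per origin-destination pair and exponentially many equilibrium cost vectors, and finding an equilibrium to a fixed accuracy, depending on the rules, is PPAD-hard. When arcs carry no fixed labels, we also characterize uniqueness on networks with one origin and all paths available. There the condition is weaker: it is Bellman's principle of optimality.

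## 1. Introduction

In an electrical network, voltage drops along a path add as a matter of physics. Models of traffic and of spatial trade have borrowed this rule, although in those settings it is a hypothesis about behavior, and often a doubtful one. A commuter may mind the last ten minutes of a long trip more than the first ten, or may allow a safety margin proportional to the standard deviation of the trip time. A shipper may pay charges that compound along the route.

Aashtiani and Magnanti [1] set out to free network equilibrium from the assumptions needed for an equivalent optimization problem. They allowed the disutility of a path to be any positive continuous function of the flows, and proved that an equilibrium exists. Their uniqueness theorems, however, cover only the additive model. Since a planner needs a model to give a definite prediction, and one that can be computed, it is natural to ask which nonadditive costs retain these properties.

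We answer this question for fixed demands and noninteracting arcs, over all rules that satisfy the mild conditions (R1)–(R3) of Section 3. No differentiability, convexity or computability of the rules is assumed.

* Equilibrium travel costs are unique on every network exactly when each rule has the form
$$\text{increasing function of}\ \big(\text{sum of arc terms}+\text{flow-independent path constant}\big),$$
with the same arc terms for all users. Thus any family of rules that guarantees uniqueness has an equivalent convex program of the classical type (Theorem 7.1).
* Suppose that arcs carry no fixed labels, such as flow-independent tolls. On networks with one origin and all paths available, uniqueness is then guaranteed exactly when the ranking of partial routes is independent of the user and of the rest of the trip (Theorem 7.2). This class is strictly larger.
* The same conditions govern computation. Under them, approximate equilibria of any fixed accuracy can be found in polynomial time on networks with bounded path lengths and bounded data. For each fixed family of rules that violates them, however slightly, that problem is PPAD-hard for some accuracy and some bounds (Theorems 5.3 and 6.1).

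The necessity of the conditions is our main contribution. We show that a single inconsistency in the way users trade one delay against another can be amplified by a network until it carries out Boolean logic. The arc functions in these networks may be steep, and we make no claim about a prescribed family of arc functions, such as the affine ones.

## 2. Background

Beckmann, McGuire and Winsten [4] showed that Wardrop's equilibrium conditions [20] are the optimality conditions of a convex program when costs are additive and separable. Gabriel and Bernstein [10] studied the nonadditive model of [1] further, with a nonlinear value of time as a leading example. Larsson, Lindberg, Patriksson and Rydergren [15] and Agdeppa, Yamashita and Fukushima [3] identified nonadditive time and toll models that admit convex or monotone formulations. Nikolova and Stier-Moses [18] studied the mean plus standard deviation rule, which has a convex formulation when variances do not depend on flow. Our sufficient condition for general networks rests on the transformation used in these papers. We show that, under our assumptions, no other route to uniqueness exists.

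Converse theorems are known in neighboring settings. Milchtaich [17] and Meunier and Pradeau [16] ask which *networks* give uniqueness for all additive, user-specific costs. Harks [12] characterizes the arc cost functions that give uniqueness in atomic splittable games. The closest result in form is due to Kukushkin [14]. For games with finitely many indivisible players, he showed that continuous, strictly increasing aggregation must be additive, up to monotone transformations, if a pure equilibrium is always to exist. In our setting existence is automatic. Cominetti and Torrico [7] postulate that a common continuation should not reverse a preference between routes, and identify the risk measures in several standard classes that satisfy this postulate. We derive such consistency from uniqueness.

On the computational side, Klimm and Warode [13] proved PPAD-hardness for several user classes with additive affine costs. In their reduction the class-specific coefficients are part of the input, and the accuracy shrinks with the size of the instance. Here the rules and the accuracy are fixed, and one class suffices. The idea that any one violation of a structural property should imply hardness was developed for markets by Chen, Paparas and Yannakakis [6]. We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [9].

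Our positive results for one origin adapt known methods. Single-commodity networks in which each arc imposes a monotone relation on its two node potentials were studied by Rheinboldt [19] and by Galichon, Samuelson and Vernet [11]. The cut argument in Theorem 5.2 belongs to that theory, and the accompanying algorithm is a version of ε-relaxation [5].

## 3. Traffic Equilibrium Model

An arc has $m\ge1$ attributes that may vary with congestion, the first of which is time. It also has a *label* from a set $L$, which records fixed characteristics such as a toll or a mode. The set $L$ contains a blank label $\ell_0$. The model is *unlabeled* if $L=\{\ell_0\}$.

A *leg* is a pair $(\ell,x)\in L\times R^m_+$. A *trip* is a finite, possibly empty, sequence of legs, and we write concatenation as juxtaposition. The *skeleton* $\sigma(w)$ of a trip $w$ is its sequence of labels. The leg $\langle s\rangle=(\ell_0,(s,0,\dots,0))$ is a *wait* of length $s$.

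Each user class $\kappa$ has a *rule* $T^\kappa$ that assigns a real cost to every trip. There may be one class or many. Throughout the paper we assume, for every class $\kappa$ and all trips $\alpha,\beta$:

* **(R1)** On trips with a given skeleton, $T^\kappa$ is continuous and strictly increasing in every attribute of every leg.
* **(R2)** $T^\kappa(\alpha\langle0\rangle\beta)=T^\kappa(\alpha\beta)$.
* **(R3)** $T^\kappa(\alpha\langle s\rangle\beta)\to\infty$ as $s\to\infty$.

Condition (R2) says that a dummy arc changes nothing, and (R3) says that a long enough wait outweighs any other consideration. The cost may depend on the order of the legs.

A *network* is a finite directed graph with a finite set $I$ of origin-destination (O-D) pairs. In it,

* each arc $a$ has a label $\ell_a$ and a continuous, coordinatewise nondecreasing attribute function $x_a:R_+\to R^m_+$;
* each pair $i\in I$ has a class $\kappa(i)$, a demand $d_i>0$, and a nonempty set $P_i$ of available simple paths.

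A path flow $h\ge0$ is *feasible* if $\sum_{p\in P_i}h_p=d_i$ for every $i$. Let $v_a$ be the total flow on arc $a$. For $p\in P_i$, let $T_p(h)$ be the cost to class $\kappa(i)$ of the trip formed by the legs $(\ell_a,x_a(v_a))$ along $p$. The *travel cost* of pair $i$ is $u_i=\min_{p\in P_i}T_p(h)$. A feasible flow is an *ε-equilibrium* if

$$h_p>0\ \Longrightarrow\ T_p(h)\le u_i+\varepsilon\qquad\text{for all }p\in P_i,\ i\in I,\tag{3.1}$$

and an *equilibrium* if (3.1) holds with $\varepsilon=0$. By [1, Theorem 5.4], an equilibrium exists whenever path costs are positive and continuous and demands are nonnegative, continuous and bounded. Applying that theorem to $\exp T_p$ shows that all our networks have equilibria.

A *single-origin network* is one in which all O-D pairs share an origin and each $P_i$ contains all simple paths to the destination. A *two-route network* is an acyclic network in which each O-D pair is joined by exactly two paths, both available.

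**DEFINITION 3.1:** The rules are *quasi-additive* if

$$T^\kappa(w)=U^\kappa\Big(\sum_j\varphi(w_j)+c^\kappa(\sigma(w))\Big)\tag{3.2}$$

for every class $\kappa$ and trip $w=w_1w_2\cdots$. Here each $\varphi(\ell,\cdot)$ is continuous and strictly increasing, each $U^\kappa$ is continuous and strictly increasing on an interval, and the constants $c^\kappa(\sigma)$ are arbitrary.

Examples include the $p$-norm of the arc times, mean plus a multiple of the variance, and total time plus any class-specific function of a fixed total toll.

**DEFINITION 3.2:** Unlabeled rules are *recursive* if $T^\kappa(w)=U^\kappa(V(w))$, where $V$ is zero on the empty trip and

$$V(wx)=F(V(w),x).$$

Here $U^\kappa$ and $F:R_+\times R_+^m\to R_+$ are continuous and strictly increasing in each argument, and $F(s,0)=s$.

These are the rules that obey Bellman's principle of optimality. For example, suppose that a good starts at price 1, and that a leg $(t,r)$ multiplies its price by $1+r$ and then adds $t$. This rule is recursive, with $F(s,(t,r))=(1+r)(1+s)+t-1$. It is not quasi-additive, because the order of the legs matters.

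For questions of computation, the rules are fixed and the input is a network with its available paths listed.

**DEFINITION 3.3:** A family of networks is *bounded* if it uses finitely many labels and classes and, for some constant $k$, every available path has at most $k$ arcs, all demands are rational numbers in $[1/k,k]$, and all attribute functions are piecewise linear with rational data and with values and slopes at most $k$.

## 4. Equivalent Forms of the Cost Rules

In this section we show that rules which lack the forms above must contain one of two simple inconsistencies.

Call the rules *suffix independent* if, for any trips $w,w'$ with the same skeleton, the truth of $T^\kappa(w\beta)\le T^\kappa(w'\beta)$ depends on neither $\kappa$ nor $\beta$. Define *prefix independence* in the same way, using $T^\kappa(\alpha w)\le T^\kappa(\alpha w')$. Let $\sigma^0$ be the trip with skeleton $\sigma$ and all attributes zero.

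**PROPOSITION 4.1:** *Unlabeled, suffix independent rules are recursive.*

**PROOF:** By (R2), any two trips can be padded with zero waits to the same skeleton. The function $U^\kappa(s)=T^\kappa(\langle s\rangle)$ is an increasing homeomorphism of $R_+$ onto a half-line, and by (R1) and (R2) this half-line contains all values of $T^\kappa$. Put $V=(U^\kappa)^{-1}\circ T^\kappa$. Suffix independence shows that $V$ does not depend on $\kappa$ and that $V(wx)=V(\langle V(w)\rangle x)$. Take $F(s,x)=V(\langle s\rangle x)$. □

**PROPOSITION 4.2:** *Suppose the rules are not suffix independent. Then there are classes $\kappa,\kappa'$, trips $\mu,\beta,\beta'$, and a leg $e(t)$, with one attribute equal to $t$ and everything else fixed, such that the functions*

$$f(s,t)=T^\kappa(\langle s\rangle\mu\,e(t)\beta),\qquad g(s,t)=T^{\kappa'}(\langle s\rangle\mu\,e(t)\beta')$$

*satisfy*

$$f(s_0,t_1)=f(s_1,t_0),\qquad g(s_0,t_1)>g(s_1,t_0)\tag{4.1}$$

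*for some $0<s_0<s_1$ and $0<t_0<t_1$.*

**PROOF:** Choose $(\kappa,\beta)$ and $(\kappa',\beta')$ that rank the trips of some skeleton $\sigma$ differently. Given such a trip $w$, start from $\langle0\rangle w$ and set the positive attributes of $w$ to zero one at a time. At each step lengthen the initial wait so that $T^\kappa(\,\cdot\,\beta)$ is unchanged, as (R3) permits. The process ends at a trip $\langle s(w)\rangle\sigma^0$.

If no step, for any $w$, changed $T^{\kappa'}(\,\cdot\,\beta')$, then both rankings would be the ranking by $s(w)$. Hence some step yields functions $f,g$ of the stated form with $f(s,t)=f(s',0)$ and $g(s,t)\ne g(s',0)$, where $s<s'$ and $t>0$.

After a small change in $s'$, the functions $f$ and $g$ order these two points strictly and oppositely. This remains true when all four coordinates are increased slightly. Exchanging the names of $f$ and $g$ if necessary, we obtain $0<s_0<s''$ and $0<t_0<t_1$ with

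$$f(s_0,t_1)<f(s'',t_0),\qquad g(s_0,t_1)>g(s'',t_0).$$

Since $f(s_0,t_0)<f(s_0,t_1)$, some $s_1\in(s_0,s'')$ gives the equality in (4.1). The inequality follows from $g(s_1,t_0)<g(s'',t_0)$. □

The next proof uses Aczél's theorem [2, 8]: a continuous associative operation on a real interval that is strictly increasing in each argument satisfies $\theta(s\circ t)=\theta(s)+\theta(t)$ for some continuous, strictly monotone function $\theta$.

**PROPOSITION 4.3:** *Suppose the rules are prefix and suffix independent. Then there is an increasing homeomorphism $\theta$ of $R_+$ such that, with $[y]=\langle\theta^{-1}(y)\rangle$, replacing $[y][z]$ by $[y+z]$ never changes the cost of a trip.*

*If the rules are not quasi-additive, there are also a class $\kappa$ and trips $\alpha,\beta,\alpha',\beta'$ such that the function $\psi$ defined by*

$$T^\kappa(\alpha[t]\beta)=T^\kappa(\alpha'[\psi(t)]\beta')\tag{4.2}$$

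*satisfies $\psi(t_1)-\psi(t_0)>t_1-t_0$ for some $0<t_0<t_1$ with $\psi(t_0)>0$.*

**PROOF:** Write $w\sim w'$ if the two trips have the same sequence of nonblank labels and the same cost. Such trips can be padded to a common skeleton. The two independence conditions therefore show that $\sim$ does not depend on the class and that $w\sim w'$ implies $\alpha w\beta\sim\alpha w'\beta$.

Define $s\circ t$ by $\langle s\rangle\langle t\rangle\sim\langle s\circ t\rangle$. This operation on $R_+$ is continuous, strictly increasing and associative, so Aczél's theorem supplies $\theta$. Since $0\circ0=0$, we have $\theta(0)=0$. After a change of sign if necessary, $\theta$ is increasing. Its range is an interval closed under addition, and hence is $R_+$. This proves the first assertion.

Every function $\psi$ given by (4.2) is continuous and strictly increasing, and its domain and range are closed half-lines. Suppose one of them is not a translation. Exchanging the two sides of (4.2) if necessary, we find $t_0<t_1$ with $\psi(t_1)-\psi(t_0)>t_1-t_0$. Increasing $t_0$ slightly makes $t_0$ and $\psi(t_0)$ positive.

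It remains to derive (3.2) when every such $\psi$ is a translation. Define $\varphi$ by $(\ell,x)\sim(\ell,0)[\varphi(\ell,x)]$. It is continuous and strictly increasing in $x$. The function $\psi$ that compares $[y](\ell,0)$ with $(\ell,0)[\psi(y)]$ fixes 0, so it is the identity. All waits can thus be moved to the end of a trip and merged, which gives

$$w\sim\sigma(w)^0\Big[\sum_j\varphi(w_j)\Big].$$

Fix $\kappa$ and put $U_\sigma(y)=T^\kappa(\sigma^0[y])$. By the translation property, any two of the functions $U_\sigma^{-1}$ differ by a constant on their common domain, which is a half-line. Let $c^\kappa(\sigma)$ be the constant $U_\emptyset^{-1}-U_\sigma^{-1}$. Any two of the functions $U_\sigma^{-1}+c^\kappa(\sigma)$ agree for large arguments, and hence wherever both are defined. Together they define one continuous, strictly increasing function on an interval. Its inverse is the required $U^\kappa$. □

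## 5. Uniqueness and Computation

We first treat the positive cases.

**THEOREM 5.1:** (Uniqueness) *Suppose the rules are quasi-additive. Then on every network the equilibria are the minimizers of a convex function over the feasible flows, and $u$ is unique.*

**PROOF:** Put $\varphi_a(v)=\varphi(\ell_a,x_a(v))$, and let $c_p$ be the constant that (3.2) assigns to path $p$. The function

$$Z(h)=\sum_a\int_0^{v_a}\varphi_a(v)\,dv+\sum_pc_ph_p$$

is convex, with partial derivatives $Z_p=\sum_{a\in p}\varphi_a(v_a)+c_p$. Since $T_p=U^{\kappa(i)}(Z_p)$ for $p\in P_i$, its optimality conditions are the equilibrium conditions.

For two equilibria, adding the optimality inequalities gives

$$\sum_a(v_a-v'_a)\big(\varphi_a(v_a)-\varphi_a(v'_a)\big)\le0 .$$

Each term is nonnegative, so $\varphi_a(v_a)=\varphi_a(v_a')$ for every arc, as in [1, Corollary 6.1]. Thus all path costs agree. □

**THEOREM 5.2:** (Uniqueness) *Suppose the rules are unlabeled and recursive. Then $u$ is unique on every single-origin network.*

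**PROOF:** Discard the nodes that the origin cannot reach. Given an equilibrium, let $\pi_j$ be the least value of $V$ over paths from the origin to node $j$. Since $F(s,x)\ge s$, removing a cycle from a walk does not increase $V$. Since $F$ is strictly increasing in $s$, every initial segment of a cheapest path is cheapest. So every arc $a=(j,l)$ satisfies

$$\pi_l\le F(\pi_j,x_a(v_a)),\quad\text{with equality if }v_a>0.\tag{5.1}$$

Let primes denote a second equilibrium, and put $S=\{j:\pi_j>\pi_j'\}$. The origin is not in $S$. If $a=(j,l)$ enters $S$ and $v_a'>0$, then

$$F(\pi_j,x_a(v_a))\ge\pi_l>\pi_l'=F(\pi_j',x_a(v_a')),$$

and $\pi_j\le\pi'_j$ forces $v_a>v_a'$. If $a$ leaves $S$ and $v_a>0$, then

$$F(\pi_j',x_a(v_a'))\ge\pi_l'\ge\pi_l=F(\pi_j,x_a(v_a)),$$

and $\pi_j'<\pi_j$ forces $v_a'>v_a$.

If $S$ contained a destination, some arc entering $S$ would have $v_a'>0$. The net inflow to $S$ would then be strictly larger under $v$ than under $v'$, although both equal the demand in $S$. Hence $u\le u'$, and $u=u'$ by symmetry. □

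The following algorithms use only a finite table of approximate values, depending on the rules, the bounded family and the accuracy. This is why the rules need not be computable.

**THEOREM 5.3:** (Computation) *Fix a bounded family of networks and $\varepsilon>0$. An ε-equilibrium can be found in polynomial time if either (i) the rules are quasi-additive, or (ii) the rules are unlabeled and recursive and the networks are single-origin.*

**PROOF:** Let $\eta>0$ be a small rational constant.

(i) Cut each demand into $N$ equal packets and place them on available paths. A finite table lets us estimate each $Z_p$ within $\eta$. While some packet can lower its estimate by more than $4\eta$ by changing paths, move it.

The true difference between the two paths initially exceeds $2\eta$. For a large enough constant $N$, uniform continuity keeps it above $\eta$ throughout the move. Each move therefore lowers $Z$ by at least $\eta/(kN)$. Since $|Z|=O(|I|)$, there are $O(|I|)$ moves. At the end, $Z_p$ is within $6\eta$ of its minimum over $P_i$ on every used path. For small $\eta$, uniform continuity of the $U^\kappa$ gives (3.1).

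(ii) Delete the arcs that lie on no available path. Put $\omega=\eta/|I|$ and round each demand up to a multiple of $\omega$. Let $n_j\omega$ be the total rounded demand at node $j$, and let $M=\sum_jn_j=O(|I|^2)$. Replace each arc $a$ by parallel *units* $b=(a,r)$, $1\le r\le M+1$. A unit is either on, carrying flow $\omega$, or off. Let $\hat x_b$ be $x_a(r\omega)$ rounded down to multiples of $\eta$. For $s=0,\eta,2\eta,\dots$ put

$$F_b(s)=\eta\lceil F(s,\hat x_b)/\eta\rceil+2\eta,\qquad\text{and put }F_b(-\eta)=F_b(0).$$

Start with all units off and all potentials $\pi_j$ zero. A unit from $j$ to $l$ is *attractive* if $F_b(\pi_j)\le\pi_l$. While some node $j$ other than the origin has net inflow below $n_j\omega$, perform the first of these steps that applies:

1. turn on an attractive off unit entering $j$;
2. turn off an unattractive on unit leaving $j$;
3. raise $\pi_j$ by $\eta$.

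No such node ever has net inflow above $n_j\omega$. Each step also preserves, for every unit $b$ from $j$ to $l$, the conditions

$$b\text{ off}\ \Rightarrow\ \pi_l\le F_b(\pi_j),\qquad b\text{ on}\ \Rightarrow\ \pi_l\ge F_b(\pi_j-\eta).\tag{5.2}$$

Potentials strictly increase along on units, so the flow is acyclic and uses at most $M$ units of any arc. Every arc thus has an off unit. Every node is within $k$ arcs of the origin, so (5.2) bounds all potentials by a constant. Hence a finite table of the functions $F_b$ suffices, and step 3 occurs a bounded number of times per node. Between two occurrences of step 3, each unit changes state at most once. The algorithm therefore stops in polynomial time, with all rounded demands met.

Decompose the flow into paths and remove the excess caused by rounding. This changes each arc flow by at most $\eta$. An arc with $r$ on units has an off unit of index at most $r+1$ and, if $r>0$, an on unit of index at least $r$. So (5.2) implies (5.1) up to an error that tends to zero with $\eta$, uniformly over the family. By induction along at most $k$ arcs, every available path to a destination $j$ has $V\ge\pi_j-o(1)$, and every used one has $V\le\pi_j+o(1)$. This gives (3.1) for small $\eta$. □

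## 6. Nonuniqueness and Hardness

We now turn the inconsistencies of Section 4 into logic gates. Travelers who respond to the delay on an arc ordinarily change that delay by responding. We avoid this by adding other travelers who make up the difference in flow. With additive costs this compensation would also cancel the information about the delay, but an inconsistency leaves a small signal. A chain of route choices then uses the same inconsistency to amplify the signal.

We treat two cases together.

**Case A.** The rules are not suffix independent. Take the data of Proposition 4.2.

**Case B.** The rules are prefix and suffix independent, but not quasi-additive. Take the data of Proposition 4.3. For the rest of the construction measure waits on the scale $\theta$, writing $\langle y\rangle$ for $[y]$. Put $\kappa'=\kappa$, $s_0=t_0$, $s_1=t_1$, and

$$f(s,t)=T^\kappa(\langle s\rangle\langle t\rangle),\qquad g(s,t)=T^\kappa(\langle s\rangle\langle\psi(t)\rangle).$$

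Since waits add, (4.1) holds here too.

In either case let $f_0=f(s_0,t_1)$. For $s\in[s_0,s_1]$ define the continuous functions $t(s)$ and $G(s)$ by

$$f(s,t(s))=f_0,\qquad G(s)=g(s,t(s)).$$

Then $G(s_0)>G(s_1)$. Replace $s_1$ by the smallest minimizer of $G$, and $t_0$ by the corresponding value of $t(s)$. Condition (4.1) still holds, and now $G(s)>G(s_1)$ for $s_0\le s<s_1$.

By (4.1), the equations

$$g(s_0,\tau(s))=g(s,t_0),\qquad f(B(s),t_0)=f(s_0,\tau(s))\tag{6.1}$$

define continuous, strictly increasing maps $\tau:[s_0,s_1]\to[t_0,t_1)$ and $B:[s_0,s_1]\to[s_0,s_1)$, with $B(s_0)=s_0$. The iterates $B^r(s_1)$ decrease to a limit $q\ge s_0>0$. Put

$$s_*=B(s_1),\qquad Q=[s_*,s_1].$$

Then $G(s_*)>G(s_1)$, and the intervals $B^r(Q)=[B^{r+1}(s_1),B^r(s_1)]$ converge to the point $q$.

Our networks have two kinds of arcs. A *constant* arc has a leg that does not depend on flow. A *switch* has leg $\langle z\rangle$ or, in Case A, $e(z)$. It has a compact interval $J$ as its *range* and a number $\rho$ as its *threshold*. Its parameter $z$ is a continuous nondecreasing function of its flow, equal to $\min J$ for flows at most $\rho-\delta$ and to $\max J$ for flows at least $\rho+\delta$. The constant $\delta<1/8$ is chosen later. In every path described below, all arcs other than the named switches are constant.

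A *link* from a switch $a$ with range $J$ to a switch $a'$ with range $J'$ is an O-D pair with demand 1 and two paths, one through each switch, whose costs $C(z)$ and $C'(z')$ satisfy

$$C'(J')\subset\operatorname{int}C(J).\tag{6.2}$$

In an ε-equilibrium with small $\varepsilon$, the link sends all its flow through $a'$ when $a$ is at the top of its range, and all its flow through $a$ when $a$ is at the bottom.

**LEMMA 6.1:** (Amplification) *Let $R\subset R_+$ be a compact interval with $q$ in its interior. There is a sequence of switches $a_1,\dots,a_n$, $n\ge3$, each linked to the next, in which $a_1$ is a wait with range $R$ and $a_n$ is a wait with range $Q$. In Case A the switches are alternately waits, which begin the link paths through them, and legs $e(z)$, which are preceded on those paths by $\langle s_0\rangle\mu$.*

**PROOF:** Let $J\subset(s_0,s_1]$ and $J'\subset R_+$ be compact intervals with $B(J)\subset\operatorname{int}J'$. We first connect a wait $z$ with range $J'$ to a wait $s$ with range $J$.

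In Case A use one intermediate switch $e(t)$. The first link, of class $\kappa$, compares $f(z,t_0)$ with $f(s_0,t)$. The second, of class $\kappa'$, compares $g(s_0,t)$ with $g(s,t_0)$.

In Case B use two intermediate waits $t$ and $t'$. Three links of class $\kappa$ compare

$$\langle z\rangle\langle t_0\rangle\text{ with }\langle s_0\rangle\langle t\rangle,\qquad \alpha\langle t\rangle\beta\text{ with }\alpha'\langle t'\rangle\beta',\qquad \langle s_0\rangle\langle t'\rangle\text{ with }\langle s\rangle\langle\psi(t_0)\rangle .$$

By (6.1), all comparisons are ties when $z=B(s)$, $t=\tau(s)$ and $t'=\psi(\tau(s))$. Give the intermediate switches the provisional ranges $\tau(J)$ and, in Case B, $\psi(\tau(J))$. The first link then satisfies (6.2), and each other link has equal cost intervals on its two sides. Enlarging the intermediate ranges slightly at both ends, one after the other, gives (6.2) for all the links.

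Now choose $r\ge1$ with $B^r(Q)\subset\operatorname{int}R$, and put $J_r=R$ and $J_0=Q$. For $j=r-1,\dots,1$ choose a compact interval $J_j\subset(s_0,s_1)$ that contains $B^j(Q)$ in its interior and is small enough that $B(J_j)\subset\operatorname{int}J_{j+1}$. Connect the ranges $J_r,\dots,J_0$ in turn as above. □

A *variable* is a wait switch with range $Q$ that ends such a chain. We next describe a *sensor* attached to a variable $a$ whose wait is $s$. Fix an interval $J=[t_-,t_+]$ with $0<t_-<t_0$ and $t_+>t_1$. In Case B take $t_-$ close enough to $t_0$ that $\psi(t_-)$ is defined and positive. Then

$$f(s,t_-)<f_0<f(s,t_+)\qquad\text{for all }s\in Q.\tag{6.3}$$

In Case A the sensor has one switch $b$, with leg $e(t)$, range $J$ and threshold $3/2$. It has two O-D pairs.

* The *regulator* has class $\kappa$ and demand 2. Its first path passes through $a$ and $b$ and has trip $\langle s\rangle\mu\,e(t)\beta$. Its second path has constant cost $f_0$.
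* The *reader* has class $\kappa'$ and demand 1. Its first path passes through $a$ and $b$ and has trip $\langle s\rangle\mu\,e(t)\beta'$.

In Case B the sensor has two wait switches. The switch $b$ has parameter $t$, range $J$ and threshold 2. The switch $b'$ has parameter $t'$, a range containing $\psi(J)$ in its interior, and threshold $3/2$. There are three O-D pairs, all of class $\kappa$.

* The *regulator* has demand 2. Its first path is $\langle s\rangle\langle t\rangle$, through $a$ and $b$. Its second path has constant cost $f_0$.
* The *converter* has demand 2. Its paths are $\alpha\langle t\rangle\beta$ through $b$ and $\alpha'\langle t'\rangle\beta'$ through $b'$.
* The *reader* has demand 1. Its first path is $\langle s\rangle\langle t'\rangle$, through $a$ and $b'$.

In both cases the reader has a second path, specified below, that avoids all variables and sensor switches. No other O-D pairs use $b$ or $b'$.

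**LEMMA 6.2:** (Sensing) *Given $\gamma>0$, every ε-equilibrium with sufficiently small $\varepsilon$ has the following properties. The sensor's total flow on $a$ is within $2\delta$ of $3/2$, and the cost of the reader's first path is within $\gamma$ of $G(s)$.*

**PROOF:** In Case A, suppose $v_b\ge3/2+\delta$. Then $t=t_+$, so by (6.3) the regulator avoids $b$ and $v_b\le1$, a contradiction. If $v_b\le3/2-\delta$, then $t=t_-$, so the regulator uses only its first path and $v_b\ge2$, again a contradiction. Thus $|v_b-3/2|<\delta$, and $v_b$ is the sensor's flow on $a$. The reader supplies between 0 and 1 of this flow, so the regulator uses both its paths.

In Case B the same argument applies to $b'$, with the converter in place of the regulator. It gives $|v_{b'}-3/2|<\delta$ and shows that the converter puts between $1/2-\delta$ and $3/2+\delta$ on each of its paths. If $v_b\ge2+\delta$, the regulator avoids $b$, so $v_b\le3/2+\delta$. If $v_b\le2-\delta$, the regulator uses only $b$, so $v_b\ge2$. Both are contradictions. Hence $|v_b-2|<\delta$, and the regulator's flow on $b$ lies between $1/2-2\delta$ and $3/2+2\delta$, so it uses both its paths. The sensor's flow on $a$ is $v_b+v_{b'}-2$, which is within $2\delta$ of $3/2$.

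In both cases, therefore, $|f(s,t)-f_0|\le\varepsilon$. In Case B the converter's two costs also differ by at most $\varepsilon$. For $\varepsilon=0$ these relations force $t=t(s)$ and, in Case B, $t'=\psi(t)$, so the reader's first path costs $G(s)$. The claim for small $\varepsilon$ follows by continuity and the compactness of the ranges. □

We can now fix the constants and build a gate. Choose two *levels* $\lambda_1,\lambda_2$ and a number $\gamma>0$ so that consecutive terms of

$$G(s_1)<\lambda_1<\lambda_2<G(s_*)$$

differ by more than $6\gamma$. Note that $g(q,t_0)<G(s_1)$. For either level $\lambda$, (R3) lets us append a fixed wait to the trip defining $g(z,t_0)$ so that its cost is $\lambda$ at $z=q$. Call the result the *reference trip* for $\lambda$. Choose an interval $R$ around $q$ so small that each reference trip costs within $\gamma$ of its level for all $z\in R$. Take the chain of Lemma 6.1 for this $R$, and set $\delta=1/(4n+16)$. Finally, fix $\varepsilon\in(0,\gamma]$ small enough for the links and for Lemma 6.2. All these constants depend only on the rules.

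A *gate* of level $\lambda$ has one or two input variables and an output variable $y$. It consists of a sensor on each input and a copy of the chain, with $a_n=y$. The second path of each of its readers is the reference trip for $\lambda$, with $a_1$ as its initial wait. The switches $a_1,\dots,a_{n-1}$ have threshold 1.

Each variable is the output of exactly one gate and has some number $\nu\le2$ of sensors attached. We give it threshold $(1+3\nu)/2$. To *freeze* a variable is to replace its wait by a constant in $Q$.

**LEMMA 6.3:** (Gates) *In every ε-equilibrium, even with some variables frozen, a gate of level $\lambda$ behaves as follows.*

*(i) If the wait $s$ of some input has $G(s)>\lambda+3\gamma$, the flow on the output is at least $1/4$ above its threshold.*

*(ii) If the wait $s$ of every input has $G(s)<\lambda-3\gamma$, the flow on the output is at least $1/4$ below its threshold.*

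**PROOF:** The properties of links and sensors require only that each variable's wait lie in $Q$, so freezing does not affect them. Let $h_1$ be the readers' total flow on $a_1$. For $j\ge2$, let $h_j$ be the flow on $a_j$ of the link from $a_{j-1}$. For $j<n$, the flow on $a_j$ is $h_j+1-h_{j+1}$.

In (i), Lemma 6.2 shows that some reader uses only its second path, so $h_1\ge1$. Let $j<n$. If $a_j$ is at the top of its range, then $h_{j+1}=1$. Otherwise its flow is below $1+\delta$, and $h_{j+1}>h_j-\delta$. Thus $h_n\ge1-n\delta$.

In (ii), every reader uses only its first path, so $h_1=0$. If $a_j$ is at the bottom of its range, then $h_{j+1}=0$. Otherwise $h_{j+1}<h_j+\delta$. Thus $h_n\le n\delta$.

By Lemma 6.2, the flow on the output minus its threshold is within $4\delta$ of $h_n-1/2$. Since $(n+4)\delta=1/4$, both claims follow. □

We must check that gates can be assembled without creating unintended paths. Give each switch its own end nodes, and each O-D pair its own origin and destination. Join each variable to each switch of its sensors by a separate constant segment, which carries $\mu$ in Case A and a zero wait in Case B. Every other constant segment starts at an origin or ends at a destination, and we make it private to its path. Represent empty segments by zero waits.

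The graph is acyclic, and the only paths from one switch to another lead from a variable to a switch of one of its sensors. Each link, regulator, converter and reader is therefore joined by exactly its two intended paths.

In Case A, all segments from origins to a given switch carry the same trip, by the last assertion of Lemma 6.1 and the definitions of the sensor and the reference trips. We identify these segments, and we identify all the origins. Each switch is then reached from the common origin by exactly one path, and each destination by exactly two. So in Case A the two-route network is also single-origin.

In both cases the network has a bounded number of arcs per gate and uses finitely many distinct labels and arc functions. Paths have bounded length, and each arc lies on a bounded number of paths.

Finally, we recall the problem from which we reduce. An instance of *Pure-Circuit* is a set of variables and of NOT, NOR and PURIFY gates. Each variable is the output of exactly one gate and the input of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ so that:

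* a NOT gate with input 0 or 1 has the opposite output;
* a NOR gate has output 1 if both inputs are 0, and output 0 if some input is 1;
* a PURIFY gate, which has one input and two outputs, has at least one output in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.

This problem is PPAD-complete [9, Corollary 2.3].

**THEOREM 6.1:** *Suppose the rules are not quasi-additive.*

*(i) For every $N$ there is a two-route network with $O(N)$ arcs that has $2^N$ equilibria with distinct cost vectors $u$, lying in distinct connected components of the equilibrium set. All its attributes are positive and strictly increasing in flow.*

*(ii) For some bounded family of two-route networks and some $\varepsilon_0>0$, finding an $\varepsilon_0$-equilibrium is PPAD-hard.*

*If the rules are not suffix independent, both statements hold with single-origin networks.*

**PROOF:** If the rules are not prefix independent, then the rules obtained by reading trips backwards satisfy (R1)–(R3) and fall under Case A. Reversing all arcs transfers the conclusions. So it suffices to treat Cases A and B.

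Say that a variable with threshold $\rho$ has value 1 if its flow is at most $\rho-\delta$, value 0 if its flow is at least $\rho+\delta$, and value $\bot$ otherwise. Value 1 implies that its wait is $s_*$, and value 0 that its wait is $s_1$. By Lemma 6.3, a gate of either level acts as NOT when it has one input and as NOR when it has two.

(i) Take two variables $y,y'$, each the NOT of the other. Perturb the network by adding $\eta(1+v_a)$ to every attribute of every arc $a$. For small $\eta>0$, each equilibrium of the perturbed network is an ε-equilibrium of the unperturbed one. The same holds if $y$ is frozen before the perturbation.

Freeze $y$ at $s_*$, perturb, and take an equilibrium. Lemma 6.3 shows that $y'$ has value 0, and then that the flow on $y$ is below $\rho-\delta$. At that flow the frozen and unfrozen arc functions agree. We thus have an equilibrium of the unfrozen, perturbed network with $y=1$. Freezing $y$ at $s_1$ similarly gives one with $y=0$.

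Consider the last link into $y$, and let $C'(s)$ be the unperturbed cost of its path through $y$. In the first equilibrium its travel cost is at most $C'(s_*)+o(1)$ as $\eta\to0$. In the second it uses that path, by the proof of Lemma 6.3, so its travel cost is $C'(s_1)+o(1)$. These costs differ for small $\eta$.

The equilibria with $y=1$ form a closed set. This set is also open relative to the equilibrium set: when the unperturbed wait of $y$ is near $s_*$, Lemma 6.3 still gives $y'=0$, and hence $y=1$. So the two equilibria lie in different components. Now take $N$ copies of the network, disjoint except for the origin in Case A.

(ii) Given a Pure-Circuit instance, build its NOT and NOR gates as above. For a PURIFY gate, let a new variable be the NOT of the input. Obtain the two outputs from this variable by NOT gates of levels $\lambda_1$ and $\lambda_2$. An input in $\{0,1\}$ is then copied to both outputs. Whatever the wait $s$ of the new variable, $G(s)$ is more than $3\gamma$ from at least one level, so at least one output is in $\{0,1\}$. No variable has more than two sensors. Thus every ε-equilibrium yields a solution, which can be read from the flows on the variables.

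Replace the finitely many arc functions, once and for all, by nondecreasing piecewise linear functions with rational data, so that no path cost changes by more than $\varepsilon/4$. Every $(\varepsilon/2)$-equilibrium of the new network is an ε-equilibrium of the old one. The new networks form a bounded family and can be constructed in polynomial time. □

## 7. Characterization

Our two main results follow.

**THEOREM 7.1:** (General networks) *For rules satisfying (R1)–(R3), the following are equivalent.*

*(a) The rules are quasi-additive.*

*(b) On every network, the equilibrium cost vector $u$ is unique.*

*(c) On every network, the equilibria are the minimizers of a convex function over the feasible path flows.*

*Unless all problems in PPAD can be solved in polynomial time, these are also equivalent to:*

*(d) For every bounded family and every $\varepsilon>0$, an ε-equilibrium can be found in polynomial time.*

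**PROOF:** Theorems 5.1 and 5.3 show that (a) implies the other statements. If (a) fails, Theorem 6.1(i) refutes (b). It also refutes (c), since the minimizers of a convex function form a connected set. Theorem 6.1(ii) refutes (d) under the stated assumption. □

**THEOREM 7.2:** (One origin) *Unlabeled rules satisfying (R1)–(R3) give a unique $u$ on every single-origin network if and only if they are recursive. Unless all problems in PPAD can be solved in polynomial time, this is also equivalent to statement (d) restricted to single-origin networks.*

**PROOF:** For recursive rules apply Theorems 5.2 and 5.3. Other rules are not suffix independent, by Proposition 4.1, so the last assertion of Theorem 6.1 applies. □

The compounding charges of Section 3 separate the two theorems. They give unique delivered prices from one origin, but not on general networks. We close with three special cases from transportation practice.

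**COROLLARY 7.1:** (Nonlinear value of time) *Let $m=1$, let the labels be tolls $\ell\ge0$ with $\ell_0=0$, and let $T=\Lambda(\text{total time})+\text{total toll}$, where $\Lambda$ is continuous, strictly increasing and unbounded. Unless $\Lambda$ is affine, statements (i) and (ii) of Theorem 6.1 hold.*

**PROOF:** Suppose (3.2) holds. The trips $\langle s\rangle\langle t\rangle$ and $\langle s+t\rangle\langle0\rangle$ have equal costs, so $\varphi(\langle s\rangle)$ is affine in $s$. Given $y\ge0$, put $\ell=\Lambda(y)-\Lambda(0)$. The trips $(\ell,0)\langle t\rangle$ and $\langle t+y\rangle$ have equal costs at $t=0$, and hence, by (3.2), for all $t$. Thus $\Lambda(t+y)=\Lambda(t)+\Lambda(y)-\Lambda(0)$, and $\Lambda$ is affine. □

**COROLLARY 7.2:** (Several congested attributes) *Suppose the rules are unlabeled and $T^\kappa(w)=\Psi^\kappa(\sum_jw_j)$. Unless all the $\Psi^\kappa$ are increasing functions of one linear form, the conclusions of Theorem 6.1 hold with single-origin networks.*

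**PROOF:** Suppose the rules are suffix independent, and take $V$ from Proposition 4.1. Since the order of the legs is irrelevant, each leg of a trip $xx'$ may be replaced in turn by its equivalent wait. Hence $V(x+x')=V(x)+V(x')$. Being continuous, $V$ is linear, and $\Psi^\kappa=U^\kappa\circ V$. □

This covers, for example, two classes with different values of time who face flow-dependent tolls. For risk-averse travelers, even one O-D pair is enough.

**COROLLARY 7.3:** (Mean plus standard deviation) *Let the two attributes be the mean and the variance of travel time. Fix $\zeta>0$, and let all users have the cost $\text{total mean}+\zeta\sqrt{\text{total variance}}$. On acyclic networks with one O-D pair and all paths available, the equilibrium cost need not be unique, and finding an $\varepsilon_0$-equilibrium is PPAD-hard for some $\varepsilon_0>0$.*

**PROOF:** This rule is not a function of a linear form, so the preceding proof shows that Case A applies. Take one of the networks of Section 6, without the perturbation $\eta(1+v_a)$. Its path costs lie in a fixed bounded interval, whatever the flows. Let $H$ exceed the length of that interval by at least 2. Join each destination $i$ to a new common destination by a wait of length

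$$H+H(v_i-d_i)/\eta_i,\quad\text{truncated to }[0,2H],$$

where $v_i$ is the flow on the new arc and $\eta_i>0$ is small. Let the single demand be $\sum_id_i$.

In any $\varepsilon_0$-equilibrium with $\varepsilon_0\le1$ we have $|v_i-d_i|<\eta_i$. Indeed, if $v_i\ge d_i+\eta_i$, then arc $i$ is used and has wait $2H$, while some other new arc has wait below $H$. If $v_i\le d_i-\eta_i$, then arc $i$ has wait 0, while some used new arc has wait above $H$. Both contradict (3.1).

All paths through a given old destination receive the same added cost. Rescaling their flows to total $d_i$ changes each arc flow by $O(\max_i\eta_i)$, because each arc lies on a bounded number of paths. For small constants $\eta_i$ and $\varepsilon_0$, the result is an ε-equilibrium of the original network. This proves hardness.

For nonuniqueness, apply this construction to the network with two variables $y,y'$. The margin $1/4$ in Lemma 6.3 absorbs the rescaling, so freezing again gives exact equilibria with $y=1$ and with $y=0$. Let $u_i$ be the least cost of reaching the old destination $i$. The equilibrium cost is $u=u_i+H+H(v_i-d_i)/\eta_i$ for every $i$, and therefore

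$$u=H+\frac{\sum_i\eta_iu_i}{\sum_i\eta_i}.$$

For the last link into $y$, the value of $u_i$ is at most $C'(s_*)$ in the first equilibrium and equals $C'(s_1)$ in the second. Taking all the other $\eta_i$ much smaller than that of this link makes the two values of $u$ different. □
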